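# Single-Feature Checks Certify Stable Prediction from One Randomly Biased Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained in one environment often has to predict in environments that nobody has seen. It can be checked by reweighting the training data one feature at a time, but such checks may miss high-order interactions. We prove that they detect these interactions when the training environment carries a random selection bias. The features are binary and may be arbitrarily dependent.

Consider a convex fit with a well-conditioned link, on any representation chosen independently of the bias. With probability $1-\delta$, its sensitivity to joint shifts of any $d$ features fixed in advance is at most $\delta^{-2}c^{d-1}$ times its largest single-feature sensitivity. The constant $c$ depends only on the link and the strength of the bias.

Under overlap, this yields a polynomial-time algorithm for regression functions that are sums of polynomially many bounded interactions of logarithmic order. With high probability, it either correctly rejects the given representation or returns a predictor that is accurate in every environment. For arbitrary learning rules, we prove a related guarantee based on refitting, and show that its worse dependence on $\delta$ is unavoidable.

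## 1. Introduction

Kuang et al. (2018) posed the problem of stable prediction. An analyst has data from a single environment and wants a model that stays accurate when the distribution of the $p$ features changes. Their method reweights the sample to make the features independent. Its independence guarantee assumes that all $2^p$ feature patterns occur in the data. To choose among fitted models, they build validation environments by biased resampling of the training set.

This last step raises a question that applies to every method. Can stability in a few self-made environments be evidence of accuracy in unknown ones?

In the worst case it cannot. Suppose the features are independent fair signs and the outcome depends on the product of $d$ of them. The best constant predictor is then unchanged by every reweighting of fewer than $d$ features, yet it misses the whole signal. Detecting the mistake is the sparse noisy parity problem, for which the known algorithms take time $p^{\Omega(d)}$.

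We show that this failure is exceptional. If the selection rates of the training environment contain a small random component, then $p$ single-feature checks control the higher-order shifts.

The difficulty is that the model is fitted after the environment is drawn. For a fixed predictor, the unnormalized mean residual is a multilinear polynomial in the selection rates, and such a polynomial is rarely small. A fitted predictor moves with the rates, in order to make residual moments small. For least squares these moments become rational functions whose degree grows with the model size. With an $\ell_1$ penalty they are not even smooth. We freeze the model along one coordinate line at a time, and then combine the one-dimensional estimates by a change of measure.

The contributions are as follows.

- **A local-to-global inequality** (Theorem 2). For convex fits with a well-conditioned link on a fixed representation, single-feature sensitivity controls sensitivity to any given $d$ features. The bound does not depend on the population, the number of features, the model size or the penalty.
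- **Certified stable prediction** (Theorem 7). Under overlap and a sparse-interaction assumption, a polynomial-time algorithm either rejects the representation or returns a uniformly accurate predictor. It accepts sufficiently accurate representations. There may be polynomially many stable features.
- **Arbitrary learners** (Theorem 8). If a rule has mean residual near zero and is stable under single-feature refitting, its residual is also small conditionally on any given $d$ features.
- **Limits** (Proposition 9). The exponent of the bias strength in Theorem 2 is optimal. Its polynomial dependence on $1/\delta$ does not extend to arbitrary learners.

Section 2 discusses earlier work. Section 3 gives the problem and the algorithm, and Section 4 gives the analysis. Section 5 discusses scope, and Section 6 concludes.

## 2. Related Work

**Stable and invariant learning.** Xu et al. (2022) show that ideal independence-inducing weights can identify the stable variables. Their finite-sample bounds assume that the weights are estimated accurately. Invariant prediction (Peters et al., 2016) and invariant risk minimization (Arjovsky et al., 2019) use several training environments. The latter can fail for nonlinear models (Rosenfeld et al., 2021).

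**Specification tests.** The statistic we analyze is classical. DuMouchel and Duncan (1983) compare weighted and unweighted fits. Buja et al. (2019) define correct specification as invariance under all reweightings, and propose diagnostics that reweight one regressor. Zeileis et al. (2008) test the model's scores against one partitioning variable at a time. Our contribution is a guarantee that these checks control joint shifts.

Bierens (1990) showed that almost every exponential tilt exposes a nonzero residual function. There the analyst applies the tilt to an already fitted model, and a constant-strength tilt of all $p$ features can have exponentially large variance. Here the tilt comes first and the model adapts to it. Auditing residuals over a class of groups is also central to multicalibration, where it is tied to weak agnostic learning of that class (Hébert-Johnson et al., 2018).

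**Smoothed learning.** The closest mathematical antecedent is a lemma of Kalai and Teng (2008), developed further by Kalai et al. (2009). Under a randomly biased product distribution, a large Fourier coefficient of a fixed function forces its lower-order coefficients to be large. Theorem 2 has the same form of tail bound, for arbitrary dependence and for the residual of a fitted model. Chandrasekaran and Klivans (2025) learn juntas under Markov random fields with a randomly perturbed external field. We use the same kind of perturbation without a graphical model, but we certify a given representation rather than learn from scratch.

The last stage of our algorithm adapts the local-query method of Awasthi et al. (2013), with the certified model answering the queries.

## 3. Problem and Our Algorithm

### 3.1 Problem Formulation

Let $X\in\{-1,1\}^p$ and $Y\in\{0,1\}$ have an arbitrary joint law $Q$, the *population*. Put $f(x)=Q(Y=1\mid X=x)$. An *environment* is any joint law with the same conditional probability $f$. For $t\in(-1,1)^p$, define
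$$P_t(x,y)=\frac1{Z_t}\,Q(x,y)\prod_{j=1}^p(1+t_jx_j),$$
and write $E_t$ for its expectation. This is the law of the units that survive $p$ selection steps, where step $j$ keeps a unit with probability $(1+t_jx_j)/2$. The analyst samples from one $P_t$ and knows neither $Q$ nor $t$.

**Problem 1 (Certified Stable Prediction).** *Given* a sample from $P_t$ and a representation of the features, *output* a predictor that is accurate in every environment, or *report* that the representation is inadequate.

Fix $0<\sigma\le1/2$ and let $I=[-\sigma,\sigma]$.

**Assumption 1 (Random selection bias).** The vector $t$ is uniform on $I^p$. The population, the representation and the learning rule are fixed before $t$ is drawn.

Theorems 2 and 8 need only Assumption 1. We use the next two assumptions to reach all environments.

**Assumption 2 (Sparse interactions).** $f(x)=\sum_{r=1}^k f_r(x_{B_r})$, with $|f_r|\le1$ and unknown sets $B_r$ of size at most $d$.

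This covers every function of $d$ features, and every decision tree with $k$ leaves and depth $d$.

**Assumption 3 (Overlap).** For some $\tau>0$ and all $j$, we have $\tau\le Q(X_j=1\mid X_{-j})\le1-\tau$.

### 3.2 The Model

Let $\phi:\{-1,1\}^p\to\mathbb R^m$ be any representation, such as a dictionary of interactions or a pretrained encoder. Let $\rho>0$, and let $\Omega$ be a proper closed convex penalty, which may encode constraints. Let $\mu$ be a nondecreasing $C^1$ link such that
$$1/\kappa\le\mu'(\theta\cdot\phi(x))\le1\qquad\text{for all }x\text{ and all }\theta\in\operatorname{dom}\Omega .$$
The fitted predictor is $g_t=\mu(\theta_t\cdot\phi)$, where
$$\theta_t=\arg\min_\theta\;E_t\Big[\int_0^{\theta\cdot\phi}\mu(z)\,dz-Y\,\theta\cdot\phi\Big]+\frac\rho2\|\theta\|^2+\Omega(\theta).\tag{1}$$
Ridge and elastic-net least squares have $\kappa=1$. For logistic regression with logits constrained to $[-b,b]$, one can take $\kappa=4e^b$.

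Define the score $\psi_t=(Y-g_t)\phi$ and its centered version $s_t=\psi_t-E_t\psi_t$. With $H_t=E_t[\phi\phi^\top]+\rho\,\mathrm{Id}$, define the dual pair of norms
$$|\theta|_t=(\theta^\top H_t\theta)^{1/2},\qquad\|v\|_t=(v^\top H_t^{-1}v)^{1/2}.$$
The *sensitivity* of the fit to a set $B$ of features is
$$\Gamma_B=\sup_{|w|\le1}\big\|E_t[s_t\,w(X_B)]\big\|_t .$$
For a single feature this is $\Gamma_j=\|E_t[s_tX_j]\|_t$. Put $\Gamma=\max_j\Gamma_j$. The next lemma shows that sensitivity bounds the effect of refitting.

**Lemma 1.** Let $\theta'$ and $g'$ be the fit (1) in an environment $P'$, and let $\Delta=\theta'-\theta_t$. Then
$$\Delta^\top\big(E'[\phi\phi^\top]+\rho\,\mathrm{Id}\big)\Delta\le\kappa\,\langle E's_t,\Delta\rangle .\tag{2}$$
In particular, $\theta_t$ is continuous in $t$. If $dP'/dP_t$ is a function of $X_B$ with values in $[1/W,W]$, then $E_t(g'-g_t)^2\le\kappa^2W^4\Gamma_B^2$.

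*Proof.* See Appendix A. ∎

### 3.3 The Algorithm

Let $D_jh(x)=h(x^j)-h(x)$, where $x^j$ is $x$ with coordinate $j$ flipped, and let $D_A=\prod_{j\in A}D_j$. The parameters $\rho,\alpha,\gamma$ are set in Section 4.2.

**Algorithm 1.**

1. On the first half of the sample, fit ridge least squares on $\phi$. Compute the plug-in estimates $\hat\Gamma_1,\dots,\hat\Gamma_p$.
2. If $\max_j\hat\Gamma_j>\alpha$, reject.
3. Let $G$ be the fit clipped to $[0,1]$, and let $\hat E$ average over the second half. Start from $\mathcal K=\{\emptyset\}$. For $i=1,\dots,d$, add every set $A$ of size $i$ that extends a member of $\mathcal K$ by one feature and satisfies $\hat E|D_AG|>\gamma$. Reject as soon as $|\mathcal K|>k2^d$.
4. Return $\hat f(x)=\sum_{A\in\mathcal K}\hat E\big[D_AG(X)\,\mathbf 1\{X_A=-x_A\}\big]$.

## 4. Theoretical Analysis

Throughout, $C$ denotes an absolute constant, and $\varepsilon,\delta\in(0,1)$.

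### 4.1 Analysis on Single-Feature Checks

**Theorem 2.** Let Assumption 1 hold, consider the fit (1), and fix a set $B$ of $d\ge1$ features. With probability at least $1-\delta$,
$$\Gamma_B\;\le\;\frac1{\delta^2}\Big(\frac{C\kappa^{12}}{\sigma}\Big)^{d-1}\max_{j\in B}\Gamma_j .$$
The same holds conditionally on the coordinates of $t$ outside $B$.

The factor does not involve $Q$, $p$, $m$, $\phi$, $\rho$ or $\Omega$, except through $\kappa$.

#### 4.1.1 Notation

For $t\in I^p$, put
$$\xi_j=\frac{X_j}{2(1+t_jX_j)}=\frac{X_j-t_j}{2(1-t_j^2)},\qquad\xi_A=\prod_{j\in A}\xi_j .$$
Then $|\xi_A|\le1$. Inside an expectation, $\xi_A$ always uses the parameter of that expectation. We record four elementary facts.

**(F1)** Every $w(X_B)$ with $|w|\le1$ equals $\sum_{A\subseteq B}c_A\xi_A$ with $\sum_A|c_A|\le3^{|B|}$. Indeed,
$$\mathbf 1\{X_j=a\}=\tfrac12(1+at_j)+a(1-t_j^2)\xi_j,$$
and the absolute values of these coefficients, summed over $a=\pm1$, total at most 3.

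**(F2)** Let $t,t'\in I^p$ differ only in coordinate $j$. Then $Z_{t'}/Z_t\in[1/3,3]$ and $dP_{t'}/dP_t\in[1/9,9]$. Hence the norms at $t$ and $t'$ agree within a factor of 3.

**(F3)** For such $t,t'$ and any fixed function $h$,
$$Z_{t'}E_{t'}[h\xi_A]=\begin{cases}Z_tE_t[h\xi_A],&j\in A,\\ Z_tE_t[h\xi_A]+2(t'_j-t_j)\,Z_tE_t[h\xi_{A\cup\{j\}}],&j\notin A.\end{cases}$$

**(F4)** Let $N(u)=\|a+ub\|$ in any normed space, and let $z$ minimize $N$ on $I$. Then for $u\in I$,
$$|u-z|\,\|b\|\le N(u)+N(z)\le2N(u).$$

Finally, put $J_A(t)=\|E_t[s_t\xi_A]\|_t$. A *line in direction $j$* is a segment on which $t_j$ ranges over $I$ and the other coordinates are fixed.

#### 4.1.2 The Local-to-Global Inequality

Along a line, the error made by freezing the model is bounded by a single-feature sensitivity.

**Lemma 3.** If $t,t'\in I^p$ differ only in coordinate $j$, then for every function $w$ with $|w|\le1$,
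$$\big\|E_{t'}[(s_{t'}-s_t)w]\big\|_t\le1000\,\kappa\,J_{\{j\}}(t).$$

*Proof.* See Appendix B. ∎

This will give $d-1$ one-dimensional estimates, with no independence among them. Multiplying their high-probability bounds would cost $\delta^{-\Omega(d)}$. The next lemma avoids that loss.

**Lemma 4.** Let $K_1,\dots,K_d$ be positive continuous functions on $I^d$, let $R=K_d/K_1$, and let $L\ge1$. Suppose that on every line in every direction $i\ge2$ there are $z,z'\in I$ and $c>0$ such that
$$\text{(a)}\ \ \frac{K_i}{K_{i-1}}\le\frac{L}{|t_i-z|},\qquad\qquad\text{(b)}\ \ c\le R\le Lc\,\frac{2\sigma}{|t_i-z'|}.$$
Then, for uniform $t$, we have $\mathbb E R^{1/2}\le(2^{11}L^3/\sigma)^{(d-1)/2}$.

*Proof.* Let $\nu$ have density $R^{1/2}/\mathbb ER^{1/2}$ relative to the uniform law. Since relative entropy is nonnegative,
$$\log\mathbb ER^{1/2}\le\tfrac12\mathbb E_\nu\log R=\tfrac12\sum_{i=2}^d\mathbb E_\nu\log\frac{K_i}{K_{i-1}} .$$
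By (b), on a line in direction $i$ the conditional density of $\nu$ relative to the uniform law is at most $(2\sigma L/|t_i-z'|)^{1/2}$.

For any $y\in I$, the uniform average of $(2\sigma/|t_i-y|)^{3/4}$ is at most 8. Condition (a) and Hölder's inequality, with exponents $3/2$ and $3$, therefore give
$$\mathbb E_\nu(K_i/K_{i-1})^{1/4}\le8L^{3/4}(2\sigma)^{-1/4}.$$
By Jensen's inequality, each summand above is at most $\log(2^{11}L^3/\sigma)$. ∎

*Proof of Theorem 2.* The case $d=1$ is trivial. Let $d\ge2$ and $B=\{1,\dots,d\}$. Fix the other coordinates of $t$, and fix $\omega>0$. Let $\mathcal A_i$ consist of the subsets of $\{1,\dots,i\}$ together with all singletons of $B$. Define
$$K_i=\max\Big\{\omega,\ \max_{A\in\mathcal A_i}J_A\Big\}.$$
These functions are continuous by Lemma 1. We verify the hypotheses of Lemma 4.

*Freezing the model.* Take a line in direction $j\in B$, with points $t(u)$ for $u\in I$. Let $t^0$ minimize $J_{\{j\}}$ on this line. Put
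$$a_A(u)=\frac{Z_{t(u)}}{Z_{t^0}}E_{t(u)}[s_{t^0}\xi_A],\qquad F_A(u)=\|a_A(u)\|_{t^0},$$
$$N_i(u)=\max\Big\{\omega,\ \max_{A\in\mathcal A_i}F_A(u)\Big\}.$$
By (F3), $a_A$ is constant if $j\in A$, and otherwise it is affine with slope $2a_{A\cup\{j\}}$. So $N_i$ is the norm of an affine function, in a product space with the maximum norm.

Lemma 3 and (F2) give, at each point of the line,
$$J_A\le9F_A+3000\kappa F_{\{j\}},\qquad F_A\le9J_A+3000\kappa F_{\{j\}} .$$
By the choice of $t^0$, we have $F_{\{j\}}=J_{\{j\}}(t^0)\le J_{\{j\}}(t(u))$. Also $\{j\}\in\mathcal A_i$ for every $i$. With $C_1=3009\kappa$, it follows that
$$N_i/C_1\le K_i\le C_1N_i\qquad\text{for all }i.\tag{3}$$

*Condition (a).* Take $j=i\ge2$. The slope of the affine function defining $N_{i-1}$ has norm at least $2F_{A\cup\{i\}}$ for every $A\subseteq\{1,\dots,i-1\}$. If $z$ minimizes $N_{i-1}$, then (F4) gives
$$F_{A\cup\{i\}}\le N_{i-1}(u)/|u-z|.$$
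These sets include all of $\mathcal A_i\setminus\mathcal A_{i-1}$, and $|u-z|\le1$. Hence $N_i\le N_{i-1}/|u-z|$. By (3), condition (a) holds with constant $C_1^2$.

*Condition (b).* The family $\mathcal A_d$ contains every subset of $B$. So the slope defining $N_d$ has norm at most $2N_d(u)$ for every $u$, and therefore $\max N_d\le3\min N_d$.

Let $z'$ minimize $N_1$, and let $b$ be the slope defining $N_1$. By (F4),
$$\max N_1\le N_1(z')+2\sigma\|b\|\le\frac{6\sigma}{|u-z'|}\,N_1(u).$$
By (3), condition (b) holds with $c=\min N_d/(C_1^2\max N_1)$ and $L=9C_1^4$. This $L$ also serves for (a).

*Conclusion.* By Lemma 4 and Markov's inequality, the event
$$\max_{A\subseteq B}J_A>\delta^{-2}\big(2^{11}L^3/\sigma\big)^{d-1}\max\Big\{\omega,\max_{j\in B}J_{\{j\}}\Big\}$$
has probability at most $\delta$. These events increase as $\omega\downarrow0$, so the same bound holds with $\omega=0$.

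Finally, $J_{\{j\}}=\Gamma_j/(2(1-t_j^2))\le\Gamma_j$. By (F1), $\Gamma_B\le3^d\max_AJ_A$, and $3^d\le9^{d-1}$. ∎

### 4.2 Analysis on Stable Prediction

When the outcome is noisy, the training loss does not reveal how far a model is from $f$. Theorem 2 bounds this distance on both sides by observable quantities.

**Corollary 5.** Let Assumptions 1 and 2 hold. Suppose $\rho\le1$ and the first coordinate of $\phi$ is the constant 1. With probability at least $1-\delta$,
$$\frac{\Gamma^2}4\le E_t(f-g_t)^2\le\frac{\sqrt2\,k^3}{\delta^2}\Big(\frac{C\kappa^{12}}\sigma\Big)^{d-1}\Gamma+|E_t(Y-g_t)|-E_t[(Y-g_t)g_t].$$
For ridge least squares, the last two terms sum to at most $\sqrt\rho$.

*Proof.* By duality and Cauchy–Schwarz,
$$\Gamma_j=\sup_{|\theta|_t\le1}E_t\big[(f-g_t)(\theta\cdot\phi)(X_j-E_tX_j)\big]\le2\big(E_t(f-g_t)^2\big)^{1/2}.$$
For the upper bound, write
$$E_t(f-g_t)^2=\sum_{r=1}^k\operatorname{Cov}_t(Y-g_t,f_r)+E_t(Y-g_t)\,E_tf-E_t[(Y-g_t)g_t].$$
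The $r$th covariance is the first coordinate of $E_t[s_tf_r]$, so it is at most $\sqrt{1+\rho}\,\Gamma_{B_r}$. Apply Theorem 2 to each $B_r$ with failure probability $\delta/k$, and use $0\le f\le1$.

For ridge least squares, $E_t\psi_t=\rho\theta_t$, and comparison with $\theta=0$ gives $\rho\|\theta_t\|^2\le1$. Hence $|E_t(Y-g_t)|\le\sqrt\rho$ and $E_t[(Y-g_t)g_t]=\rho\|\theta_t\|^2\ge0$. ∎

A model that is accurate under $P_t$ may still be wrong on rare inputs. Steps 3 and 4 of the algorithm repair this. Set
$$\beta=(6/\tau)^d,\qquad\gamma=\frac{\varepsilon}{k2^{d+1}\beta},\qquad\eta=\frac\gamma{4\beta}.$$

**Lemma 6.** Let Assumptions 2 and 3 hold, and let $t\in I^p$. Suppose $G$ takes values in $[0,1]$ and $E_t|f-G|\le\eta$. Run Steps 3 and 4 on a fresh sample of size at least $C4^d\gamma^{-2}d\log(2p/\delta)$. With probability at least $1-\delta$, they do not reject, and they return $\hat f$ with $\max_x|\hat f(x)-f(x)|\le\varepsilon$. On this event, $\hat f$ uses only features on which $f$ depends.

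*Proof.* See Appendix C. ∎

Given a norm bound $\Lambda\ge1$, set
$$M=\sqrt2\,k^3(3/\delta)^2(C/\sigma)^{d-1},\qquad\alpha=\frac{\eta^2}{12M},\qquad\rho=\frac{\alpha^2}{32\Lambda^2}.$$
Write $T=k\Lambda(\sigma\tau)^{-d}/(\varepsilon\delta)$. The reciprocals of $\alpha$, $\gamma$, $\eta$ and $\rho$ are all bounded by fixed powers of $T$.

**Theorem 7.** Let Assumptions 1–3 hold, with $\phi_1\equiv1$ and $\|\phi\|\le2$. Algorithm 1 uses $T^{O(1)}\log(2p)$ samples and time $p\cdot\mathrm{poly}(T,m,\log p)$, counting an evaluation of $\phi$ as one step. With probability at least $1-\delta$ over $t$ and the sample, both of the following hold.

1. **Soundness.** If the algorithm returns $\hat f$, then $\max_x|\hat f(x)-f(x)|\le\varepsilon$, and $\hat f$ uses only features on which $f$ depends. So in every environment, its mean squared error is within $\varepsilon^2$ of the Bayes error.
2. **Completeness.** If some $\theta^\circ$ with $\|\theta^\circ\|\le\Lambda$ satisfies $E_t(f-\theta^\circ\cdot\phi)^2\le\alpha^2/32$, then the algorithm does not reject.

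*Proof.* See Appendix D. ∎

### 4.3 Analysis on Arbitrary Learners

Theorem 2 does not cover a representation trained in the environment being checked. We now allow any learning rule, meaning any measurable map from distributions $P$ to predictors $g[P]$ with values in $[0,1]$. The mean prediction of a randomized, finite-sample training procedure is one example.

Write $g_t=g[P_t]$, and let $P_t^{j,v}$ be $P_t$ reweighted by $1+vX_j$. Define the refitting instability
$$\iota_j(t)=\int_{-4/5}^{4/5}E_t\big|g[P_t^{j,v}]-g_t\big|\,dv .$$

**Theorem 8.** Let Assumption 1 hold. Fix a learning rule, a set $B$ of $d\ge1$ features and a tolerance $\varepsilon$. With probability at least $1-\delta$, the following implication holds. If $|E_t(Y-g_t)|\le\varepsilon$ and $\iota_j(t)\le\varepsilon$ for all $j\in B$, then
$$E_t\big|E_t[Y-g_t\mid X_B]\big|\le\Big(\frac C{\sigma\delta}\Big)^{d+1}\varepsilon .$$

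*Proof.* See Appendix E. ∎

Suppose that $f$ depends only on $X_B$, and that we also check $|E_t[(Y-g_t)g_t]|\le\varepsilon$. Since
$$E_t(f-g_t)^2=E_t[(Y-g_t)f]-E_t[(Y-g_t)g_t],$$
the excess risk is then at most the displayed bound plus $\varepsilon$. The analyst need not know $B$, because all $p$ features can be checked.

### 4.4 Analysis on Lower Bounds

**Proposition 9.** Let $X$ be uniform under $Q$, and let $f=\frac12+\frac14\prod_{j\in B}x_j$ with $|B|=d\ge3$.

1. For ridge least squares with $\phi\equiv1$, we have $\Gamma_B\ge\frac34\sigma^{1-d}\,\Gamma$ for every $t\in I^p$. At $t=0$, we have $\Gamma=0<\Gamma_B$.
2. Let $q>d$ be prime and $\delta<q^{-2}$. Then Theorem 8 is false with any factor smaller than $(q/(2\sigma))^d$.

*Proof.* See Appendix F. ∎

By part 1, the exponent of $\sigma$ in Theorem 2 is optimal, and the random bias cannot be dropped. By part 2, arbitrary learners require a factor $\delta^{-\Omega(d)}$ for small $\delta$. This difference matters because Corollary 5 takes a union bound over $k$ interactions. Through Theorem 8 that step would cost $k^{\Omega(d)}$, whereas through Theorem 2 it costs $k^2$.

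## 5. Discussion

### 5.1 Complexity Analysis

Take $\sigma$ and $\tau$ constant and $d=O(\log p)$. Let $k$, $m$, $\Lambda$, $1/\varepsilon$ and $1/\delta$ be polynomial in $p$. Then Algorithm 1 runs in polynomial time, while a direct search examines $\binom pd$ interactions.

The same guarantee at $t=0$, with $\phi\equiv1$, would distinguish a noisy parity of $d$ uniform bits from pure noise. The known algorithms for that task take time $p^{\Omega(d)}$ (Valiant, 2015).

### 5.2 Scope

The algorithm certifies a representation; it does not find one. Completeness requires an approximation error that is polynomially small, and the constants have not been optimized.

In Theorems 2 and 8, the set $B$ is fixed before the bias is drawn. The guarantee over all environments uses Assumptions 2 and 3. Our checks use score covariances or refitting, so the results do not by themselves justify comparing the errors of a frozen model across resampled data sets.

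## 6. Conclusion

We asked when self-made environments say something about unknown ones. Under a random selection bias, the single-feature sensitivities of a well-conditioned convex fit control its sensitivity to any given set of features, however the features depend on one another. With overlap and sparse interactions, this gives an efficient certificate of stable prediction from one training environment.

## Appendix A. Proof of Lemma 1

Let $\psi'=(Y-g')\phi$. Optimality in (1) gives
$$E_t\psi_t-\rho\theta_t\in\partial\Omega(\theta_t),\qquad E'\psi'-\rho\theta'\in\partial\Omega(\theta').$$
Since $\partial\Omega$ is monotone, $\langle E'\psi'-E_t\psi_t-\rho\Delta,\Delta\rangle\ge0$.

By the mean value theorem, $g'-g_t=c(X)\,\phi\cdot\Delta$ with $1/\kappa\le c\le1$. Hence
$$\psi'=\psi_t-c\,\phi\phi^\top\Delta,\qquad E'\psi'-E_t\psi_t=E's_t-E'[c\,\phi\phi^\top]\Delta.\tag{4}$$
Substituting (4) into the monotonicity inequality proves (2).

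From (2) we get $\rho\|\Delta\|\le\kappa\|E's_t\|$. Since $E_ts_t=0$, this gives continuity. For the last claim, (2) gives $|\Delta|_t^2/W\le\kappa W\Gamma_B|\Delta|_t$, and $E_t(g'-g_t)^2\le|\Delta|_t^2$. ∎

## Appendix B. Proof of Lemma 3

Write $J=J_{\{j\}}(t)$ and $\Delta=\theta_{t'}-\theta_t$. Apply (F3) with $A=\emptyset$. Using (F2) and $|t'_j-t_j|\le1$, we get $\|E_{t'}s_t\|_t\le6J$. Then (2) gives
$$|\Delta|_t^2\le9|\Delta|_{t'}^2\le54\kappa J\,|\Delta|_t .$$
By (4),
$$s_{t'}-s_t=-c\,\phi\phi^\top\Delta+E_{t'}[c\,\phi\phi^\top]\Delta-E_{t'}s_t .$$
For $|w|\le1$, the symmetric matrix $E_{t'}[wc\,\phi\phi^\top]$ lies between $-9H_t$ and $9H_t$. It therefore maps $\Delta$ to a vector of $\|\cdot\|_t$-norm at most $9|\Delta|_t$.

Multiply the last display by $w$ and take expectations. The result has norm at most $18|\Delta|_t+6J\le1000\kappa J$. ∎

## Appendix C. Proof of Lemma 6

The law $P_t$ satisfies overlap with constant $\tau/3$, so $P_t(x^j)\le(3/\tau)P_t(x)$. It follows that, for every $h$,
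$$E_t|D_Ah|\le\beta\,E_t|h|\qquad\text{whenever }|A|\le d.\tag{5}$$

Let $\mathcal D$ be the family of subsets of the sets $B_r$. Then $|\mathcal D|\le k2^d$, and $D_Af\equiv0$ for $A\notin\mathcal D$. Flipping a set $U$ of coordinates is the operator $\prod_{j\in U}(1+D_j)$. Expand this product with $U=\{j:X_j\ne x_j\}$ and average over $X$. For every $x$, this gives
$$f(x)=\sum_{A\in\mathcal D}E_t\big[D_Af(X)\,\mathbf 1\{X_A=-x_A\}\big].\tag{6}$$

Consider the functions $|D_AG|$ and $D_AG\cdot\mathbf 1\{X_A=a\}$ with $|A|\le d$. There are at most $2(2p+1)^d$ of them, each bounded by $2^d$. By Hoeffding's inequality, with probability at least $1-\delta$ all their sample means are within $\gamma/4$ of their expectations. By (5) and $\beta\eta=\gamma/4$, they are then within $\gamma/2$ of the corresponding expectations with $f$ in place of $G$.

On this event, every nonempty $A\in\mathcal K$ has $E_t|D_Af|>\gamma/2$. Hence $\mathcal K\subseteq\mathcal D$ and there is no rejection. Moreover, $f$ depends on every feature that appears in $\mathcal K$.

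If $A\in\mathcal D\setminus\mathcal K$, then some nonempty $A_0\subseteq A$ failed the threshold, so $E_t|D_{A_0}f|\le3\gamma/2$. By (5), $E_t|D_Af|\le2\beta\gamma$.

Thus each term of (6) is either estimated within $\gamma/2$ or omitted at a cost of at most $2\beta\gamma$. The total error is at most $k2^{d+1}\beta\gamma=\varepsilon$. ∎

## Appendix D. Proof of Theorem 7

For ridge least squares, $\theta_t=H_t^{-1}E_t[Y\phi]$ and $\Gamma_j^2=v_j^\top H_t^{-1}v_j$, where
$$v_j=\operatorname{Cov}_t(Y\phi,X_j)-\operatorname{Cov}_t(\phi\phi^\top,X_j)\,\theta_t .$$
These quantities depend on the means of $Y\phi$, $\phi\phi^\top$, $X_j$, $X_jY\phi$ and $X_j\phi\phi^\top$. Each of these has Euclidean or Frobenius norm at most 4. By the bounded differences inequality, $O(\zeta^{-2}\log(2p/\delta))$ samples estimate all the means within $\zeta$, with probability at least $1-\delta/3$.

Both $H_t$ and its estimate are at least $\rho\,\mathrm{Id}$, so their inverses differ by at most $\zeta\rho^{-2}$ in operator norm. The vectors $\theta_t$, $v_j$ and their estimates have norm $O(1/\rho)$. Consequently,
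$$\|\hat\theta-\theta_t\|\le C\zeta\rho^{-2},\qquad|\hat\Gamma_j^2-\Gamma_j^2|\le C\zeta\rho^{-4}.$$
Choose $\zeta=T^{-O(1)}$ so that these errors are at most $\eta/4$ and $\alpha^2/2$, respectively. Apply Corollary 5 and Lemma 6 with failure probability $\delta/3$ each.

*Soundness.* If Step 2 does not reject, then $\Gamma\le2\alpha$. Corollary 5 gives
$$E_t(f-g_t)^2\le2M\alpha+\sqrt\rho\le3M\alpha=\eta^2/4 .$$
Also $|\hat\theta\cdot\phi-g_t|\le\eta/2$ pointwise, and clipping cannot increase the distance to $f$. So $E_t|f-G|\le\eta$, and Lemma 6 applies. In particular, Step 3 does not reject.

*Completeness.* Comparing $\theta_t$ with $\theta^\circ$ in (1) gives
$$E_t(f-g_t)^2\le\alpha^2/32+\rho\Lambda^2=\alpha^2/16.$$
By Corollary 5, $\Gamma^2\le\alpha^2/4$. Hence $\hat\Gamma_j^2\le3\alpha^2/4$ for all $j$, and Step 2 does not reject.

*Cost.* Step 1 computes $p$ statistics. Step 3 examines at most $pk2^d$ sets, each using at most $2^d$ evaluations of $G$ per sample. ∎

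## Appendix E. Proof of Theorem 8

Let $B=\{1,\dots,d\}$ and fix the other coordinates of $t$. Let $\mathcal P\subseteq I^d$ be the set on which the checks pass. Put $\varepsilon'=\varepsilon/\sigma$.

The law $P_t^{j,v}$ is obtained by replacing $t_j$ with $u=(t_j+v)/(1+t_jv)$. As $v$ ranges over $[-4/5,4/5]$, the value $u$ covers $I$, and $du/dv\le3$. So for $t\in\mathcal P$, the average over $u\in I$ of $E_t|g_{t(u)}-g_t|$ is at most $3\varepsilon'/2$. By the triangle inequality and (F2), any two points $t^0,t'\in\mathcal P$ on a common line satisfy
$$E_{t'}|g_{t'}-g_{t^0}|\le15\varepsilon'.\tag{7}$$

For this proof, define
$$J_A=|E_t[(Y-g_t)\xi_A]|,\qquad K_i=\max\Big\{\varepsilon',\max_{A\subseteq\{1,\dots,i\}}J_A\Big\},\quad0\le i\le d.$$
On $\mathcal P$ we have $K_0=\varepsilon'$.

Take a line in direction $i$ that meets $\mathcal P$ at a point $t^0$, and put
$$F_A(u)=\frac{Z_{t(u)}}{Z_{t^0}}\big|E_{t(u)}[(Y-g_{t^0})\xi_A]\big| .$$
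At points of $\mathcal P$ on this line, (7) gives $J_A\le3F_A+15\varepsilon'$ and $F_A\le3J_A+45\varepsilon'$.

Apply (F3) and (F4) to $\max_{A\subseteq\{1,\dots,i-1\}}F_A$, and let $z$ be its minimizer. At points of $\mathcal P$ on the line, for each $A\subseteq\{1,\dots,i-1\}$, we obtain $F_{A\cup\{i\}}\le48K_{i-1}/|u-z|$. Hence $K_i/K_{i-1}\le159/|u-z|$ there. By Fubini's theorem, for all $y>0$,
$$\Pr\big(t\in\mathcal P,\ K_i/K_{i-1}>y\big)\le\frac{159}{\sigma y}.\tag{8}$$

Let $M'=(159e/(\sigma\delta))^d$. Suppose that $\mathcal P\cap\{K_d>M'\varepsilon'\}$ has probability greater than $\delta$, and let $\nu$ be the uniform law on this set. By (8), $\nu(K_i/K_{i-1}>y)\le159/(\sigma\delta y)$. Integrating this tail gives
$$\mathbb E_\nu\log(K_i/K_{i-1})\le\log\big(159e/(\sigma\delta)\big).$$
Summing over $i$ gives $\mathbb E_\nu\log(K_d/\varepsilon')\le\log M'$, a contradiction.

So, outside an event of probability at most $\delta$, passing the checks implies $K_d\le M'\varepsilon'$. By (F1), $E_t|E_t[Y-g_t\mid X_B]|\le3^dK_d$. ∎

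## Appendix F. Proof of Proposition 9

Under $P_t$, the features are independent with means $t_j$. Take $B=\{1,\dots,d\}$.

*Part 1.* The fit is constant. For $j\notin B$ we have $\Gamma_j=0$. For $j\in B$,
$$4\sqrt{1+\rho}\,\Gamma_j=(1-t_j^2)\prod_{i\in B\setminus\{j\}}|t_i|\le\sigma^{d-1}.$$
Taking $w=\prod_{j\in B}x_j$ gives $4\sqrt{1+\rho}\,\Gamma_B\ge1-\prod_{j\in B}t_j^2\ge3/4$. Both claims follow.

*Part 2.* Divide $I$ into $q$ equal intervals, labeled by $\mathbb Z_q$. Call a cell of $I^d$ *marked* if its labels satisfy $\sum_ia_i\equiv\sum_i i\,a_i\equiv0\pmod q$. Marked cells have total probability $q^{-2}$, and any two of them differ in at least three labels.

The learner reads $t$ from the feature means. Suppose $t_B$ agrees with some marked cell in at least $d-1$ coordinates. That cell is unique; let $c$ be its center. The learner then outputs
$$g=f-b\prod_{i\in B}(x_i-c_i),\qquad b=\tfrac14(2/3)^d,$$
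which takes values in $[0,1]$. In all other cases it outputs $f$.

On a marked cell, every $\iota_j$ is zero and $|E_t(Y-g)|\le b(\sigma/q)^d$. However, $|f-g|\ge b2^{-d}$ everywhere, and $f-g$ is a function of $X_B$. Taking $\varepsilon=b(\sigma/q)^d$ proves the claim. ∎
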